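# Stateless Multi-Commodity Flow over Arbitrary Path Sets: Nearly Tight Convergence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Awerbuch and Khandekar showed that stateless agents, who observe only edge loads, can find a $(1+\epsilon)$-approximate concurrent multi-commodity flow in $\tilde O(H)\cdot\epsilon^{-O(1)}$ rounds. Here $H$ bounds the length of a path. We determine the convergence time up to poly-logarithmic factors when rounds are synchronous and each agent has an arbitrary private set of at most $\mathrm P$ paths.

We give a deterministic stateless algorithm that converges from every initial flow in $\tilde O(\log \mathrm P/\epsilon)$ rounds, which is at most $\tilde O(H/\epsilon)$. An agent's next flow depends only on its current flow and the current loads, but the algorithm keeps a record in the low-order digits of that flow. A second, greedy algorithm keeps no such record and converges in $\tilde O(H/\epsilon^3)$ rounds, given exact loads.

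We also prove that $\Omega(\log \mathrm P/(\epsilon\log m))$ rounds are necessary on networks with $m$ edges. This holds even for randomized agents with memory, each broadcasting $m^3$ bits per round. The lower bound uses private path sets and does not cover the case in which all paths are allowed.

## 1 Introduction

We study how quickly independent users of a network can balance its load. Each user must route its whole demand at all times. It learns about the other users only through the total load on each edge.

### 1.1 Stateless algorithms

In a stateless algorithm, each user applies one fixed rule to its present flow and the present loads. Such an algorithm needs no initialization and no round counter. If it converges from every flow, then it is self-stabilizing [Dij74]: it recovers by itself after crashes and after changes in the demands.

Awerbuch and Khandekar [AK07] gave a stateless algorithm whose convergence time is nearly linear in the path length and polynomial in $1/\epsilon$. They asked whether the dependence on path length can be avoided. For synchronous rounds, we make the dependence on $1/\epsilon$ nearly linear as well, by storing data in the digits of the flows. For arbitrary private path sets, we show that the *product* of the two factors is necessary. The speed-up comes from changing both building blocks of [AK07].

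**Routing metric.** The price of an edge is exponential in its accumulated overload, with one exception. Above its previous peak, the price rises at half speed. This lets us bound the sum of the peaks, although different edges peak at different times.

**Flow control mechanism.** An agent increases the *rate* at which it moves flow to a cheap path by a small multiplicative factor per step. This factor depends only logarithmically on $\epsilon$.

**Organization.** Sec. 2 defines the model and Sec. 3 gives the results. Sec. 4 compares them with earlier work. Sec. 5 describes the algorithms and Sec. 6 fixes the parameters. All proofs are in the Appendix.

## 2 The statement of the problem

**Multi-commodity flow.** We are given a directed graph with $m\ge2$ edges and capacities $c(e)>0$, and at most $k$ commodities. Commodity $i$ has a demand $d_i>0$ and a nonempty set $\mathcal P_i$ of paths from its source to its (distinct) sink. Each set has at most $\mathrm P$ paths, where $\mathrm P\ge 2$. A path has at most $H\le m$ edges and may repeat edges. The usual case is that $\mathcal P_i$ contains all such paths. We may always take $\log \mathrm P=O(H\log m)$.

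For $p\in\mathcal P_i$, let $a_p(e)$ be $d_i/c(e)$ times the number of occurrences of $e$ in $p$. We describe the flow of commodity $i$ by its load vector $f_i\in\mathrm{conv}\{a_p:p\in\mathcal P_i\}$. Put
$$\ell(f)=\sum_i f_i,\qquad |f|=\max_e\ell_e(f),\qquad \mathrm{OPT}=\min_f|f|.$$

**Billboard computing model.** Agent $i$ knows the network, its own commodity, and the numbers $\epsilon,k,\mathrm P$. Rounds are synchronous but unnumbered. In each round all agents see the same *reading* $\tilde\ell$, and then all replace their flows.

The billboard is *exact* if $\tilde\ell=\ell(f)$. It has *accuracy* $\delta>0$ if $\tilde\ell$ is an arbitrary rational vector with $\|\tilde\ell-\ell(f)\|_\infty\le\delta|f|$. An algorithm is *stateless* if the new $f_i$ is a fixed function of the current $f_i$ and the current reading. Local computation uses real arithmetic.

**Complexity measures.** An algorithm *converges in $T$ rounds* if, from every initial flow, $|f|\le(1+\epsilon)\mathrm{OPT}$ holds in all rounds after the $T$-th. The notation $\tilde O$ hides powers of $\log(mk/\epsilon)$. It never hides a factor of $\log \mathrm P$.

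## 3 Our results and techniques

**Theorem 3.1.** For arbitrary path sets and a billboard of accuracy $\delta=\Theta(\epsilon^3/(k^2m^4))$, the deterministic stateless algorithm of Sec. 5.2, which stores data in the digits of each agent's flow, converges in
$$O\Big(\log\frac{\mathrm Pmk}{\epsilon}\cdot\log^2\frac m\epsilon\cdot\Big(\frac1\epsilon+\log mk\Big)\Big)=\tilde O\Big(\frac{\log \mathrm P}{\epsilon}\Big)$$
synchronous rounds.

The stored digits are private. Their effect is below the accuracy of the billboard, which needs only $O(\log(mk/\epsilon))$ significant bits per edge. One can equally run the algorithm as a self-stabilizing one with ordinary memory. If all paths of at most $H$ edges are allowed, that version takes $O(mH)$ arithmetic operations per agent per round (Sec. 5.2).

**Theorem 3.2.** Let $\epsilon\le1/32$ and let $D\ge1$ be an integer. There is a network with $m,k=(D/\epsilon)^{\Theta(1)}$, and a distribution over private path sets with $\log \mathrm P=\Theta(D\log m)$, with the following property. Suppose the agents have memory, shared randomness and a common start, and each broadcasts $m^3$ bits per round. Then after
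$$D\Big\lfloor\frac1{7\epsilon}\Big\rfloor-2=\Omega\Big(\frac{\log \mathrm P}{\epsilon\log m}\Big)$$
rounds, their flow is $(1+\epsilon)$-approximate with probability at most $1/10$.

The same lower bound holds for billboards of any accuracy $\delta\ge2^{-m}$. If $D\ge\epsilon^{-3}$, then $H=\Theta(\log \mathrm P)$, so the bound is $\Omega(H/(\epsilon\log m))$.

One may wish to forbid the use of digits as storage. The bound of [AK07] can be improved under that restriction too.

**Theorem 3.3.** For arbitrary path sets and an exact billboard, the greedy stateless algorithm of Sec. 5.3, which stores nothing, converges in $O(H\epsilon^{-3}\log^2m\,\log^2(mk/\epsilon))$ synchronous rounds.

**The upper bound.** Agents and edges play a repeated game using multiplicative weights. Each agent predicts that the next prices will equal the present ones. This device, and the cancellation of the resulting second-order terms, come from optimistic learning in games [RS13, SALS15].

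The difficulty is that an agent must scale its steps by the cost of its flow, and this cost changes. We scale by the cost under *peak* prices, which is monotone. The agents' total regret is then proportional to the sum of the peaks. The half-speed rule earns the edges a larger multiple of the same sum, so the sum stays bounded.

Locking in a fraction of a running maximum is a known idea in betting [DRS+11]. It is also related to the negative regret produced by increasing learning rates [ALNS17]. Here it replaces Sherman's area-convex regularizer [She17], whose implementation uses nonlinear sums over commodities that the billboard does not display.

**The lower bound.** We use pointer chasing [NW93], with the relevant part of each input hidden among identically distributed decoys, as in [DNO14, ANRW15]. Congestion forces a group of agents to follow $D$ pointers. A Reed–Solomon code then passes the last pointer to the next group, losing only an $O(\epsilon)$ fraction of the flow. Hence $\Omega(1/\epsilon)$ groups can be chained.

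**The greedy algorithm.** Theorem 3.3 keeps the inertia threshold, the greedy re-routing and the mileage argument of [AK07]. The new ingredient is a speed limit proportional to the profit margin.

## 4 Existing results

| Reference | Model restrictions | Convergence |
|---|---|---|
| [You01, MRWZ16] | requires state, lists all paths | $\log^{O(1)}(\mathrm Pmk)\cdot\tilde O(\epsilon^{-3})$ at best |
| [AKR07] | requires state | $\tilde O(H)\cdot\epsilon^{-O(1)}$ |
| [AK07] | stateless | $\tilde O(H/\epsilon^7)$ |
| Theorem 3.3 | stateless | $\tilde O(H/\epsilon^3)$ |
| Theorem 3.1 | stateless, digits used as storage | $\tilde O(\log \mathrm P/\epsilon)$ |
| Theorem 3.2 | state allowed, private path sets | $\Omega(\log \mathrm P/(\epsilon\log m))$ |

*Figure 1: Convergence bounds. The theorem of [AK07] leaves the power of $\epsilon$ unspecified. The exponent 7 is from Eqn. 75 of its February 2007 draft.*

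**Accelerated algorithms with state.** Nearly linear dependence on $1/\epsilon$ is known for centralized multi-commodity flow, in undirected graphs [She17] and in directed graphs [CGS25]. Diakonikolas and Kornowski [DK26] obtain it in parallel for explicit packing LPs and covering LPs. Concurrent flow has constraints of both kinds. For such mixed LPs, the $1/\epsilon$ algorithm of [BSW19] pays a factor equal to the number of nonzeros in a constraint, which here can be $\mathrm P$ or more. None of these algorithms is stated for agents that see only loads.

**Routers model.** In [AL94, HHS23, EGP26] the computation is done by routers that exchange messages with their neighbors. Those results are not comparable with ours.

**Lower bounds.** The bounds of [GK96, KY99] concern restricted classes of price-directed methods. The bound $\Omega(\log(1/\epsilon)/\epsilon)$ of [DK26] concerns deterministic algorithms that use matrix-vector products. Theorem 3.2 permits arbitrary messages and randomization, and has the additional factor $\log \mathrm P/\log m$.

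## 5 Description of the algorithms

### 5.1 Framework

For the upper bounds we assume that $\epsilon\le1/32$ is a power of two, and we prove the ratio $1+O(\epsilon)$. Rescaling $\epsilon$ gives the theorems. The parameters used below are listed in Sec. 6.

Let $\sigma_i=\min_{p\in\mathcal P_i}\max_{e\in p}d_i/c(e)$. Agent $i$ discards every path containing an edge with $d_i/c(e)>km^2\sigma_i/\epsilon$. In both algorithms, $p$ ranges over the remaining paths. Let $K_i$ be the convex hull of their vectors $a_p$. Put $K=\prod_iK_i$ and $\lambda^*=\min_{f\in K}|f|$.

### 5.2 The accelerated algorithm

The agents maintain a *base flow* $b\in K$. They measure the effect of a proposed change $v=(v_i)$ by making a small part of that change.

> **MEASURE$(b,v)$** (three rounds)
> 1. Write $b_i$. Let $\tilde\ell$ be the resulting reading.
> 2. Let $h_i$ be a vector $a_p$ minimizing $\langle\pi,a_p\rangle$, where $\pi_e=m^{\tilde\ell_e/(\epsilon\|\tilde\ell\|_\infty)}$. Write the *marker* $b_i+\zeta(h_i-b_i)$.
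> 3. Write the *probe* $b_i+\zeta v_i$. Let $\tilde\ell'$ be the resulting reading. Return $\tilde\ell+(\tilde\ell'-\tilde\ell)/\zeta$.

The marker keeps the billboard moving as long as $b$ is far from optimal.

A *trial* tests whether the load can be reduced by a fraction $g$. Within a trial, all load vectors are expressed in units of $\Lambda$, the largest entry of the trial's first reading of $b$.

> **TRIAL$(b,g)$**
>
> Set the prices $y_e=1$, the peaks $w_e=1$, and the scores $\Theta_p=0$. For $t=1,\dots,T_g$:
> 1. Set $\tau_i=\langle w,b_i\rangle/\beta$. Subtract from all scores of agent $i$ the least $\nu_i\ge0$ that makes its weights $z_p=z_0e^{\Theta_p/\tau_i}$ sum to at most 1.
> 2. Set $u_p=z_pe^{\langle y,b_i-a_p\rangle/\tau_i}$ and $v_i^t=\sum_pu_p(a_p-b_i)$.
> 3. Set $r=\text{MEASURE}(b,v^t)$.
> 4. For each edge let $\hat y_e=y_e\exp(\eta(r_e-1+g/2))$. If $\hat y_e>w_e$, set both $y_e$ and $w_e$ to $\sqrt{\hat y_ew_e}$. Otherwise set $y_e=\max(\hat y_e,1)$.
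> 5. Add $\langle y,b_i-a_p\rangle$ to each $\Theta_p$. If $\sum_ew_e>e^L$, stop and *fail*.
>
> *Succeed*, with new base $b+\frac1{2T_g}\sum_tv^t$.

An *epoch* begins with $g=1/2$ and runs trials repeatedly. A success replaces the base and a failure halves $g$. The epoch finishes when a trial with $g=\epsilon$ fails. Prices, peaks and outcomes depend only on the readings. Thus agents that begin an epoch together stay in step.

Agents begin a new epoch when the billboard stands still. Call consecutive readings $\tilde\ell,\tilde\ell'$ *close* if $\|\tilde\ell-\tilde\ell'\|_\infty\le5\delta\|\tilde\ell\|_\infty$. Call two vectors of agent $i$ *near* if they differ by at most $\delta\sigma_i/(km)$ in each coordinate.

An agent's *record* is a finite string. It contains the last three readings and a flag, *running* or *halted*. If the agent is running, it also contains the epoch's first base and the list of readings since the epoch began. Replaying the epoch on this list determines the next flow to write.

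> **MAIN** (one round of agent $i$)
> 1. If $f_i\notin K_i$, replace it by a fixed point of $K_i$. Decode the record from $f_i$. If it is malformed, halt and remember three copies of the current reading.
> 2. If the three remembered readings and the current one form three consecutive close pairs, *restart*. This begins an epoch whose base is a rational convex combination of paths near $f_i$. The current reading serves as the first reading of that base.
> 3. Otherwise, if running, append the current reading to the list. Halt if the epoch has finished or the list has more than $N_0$ entries.
> 4. The *intended flow* is the epoch's next flow if running, and $f_i$ if halted. Write a point of $K_i$ that is near the intended flow and encodes the updated record (Lemma A.2).

With ordinary memory, the agent keeps the variables of the trial and does no replay. Each score equals a number common to the agent's paths minus $\langle\sum_ty^t,a_p\rangle$. So $z_p$ and $u_p$ factor over the edges of $p$. When all paths of at most $H$ edges are allowed, dynamic programming over vertices and hop counts computes $\nu_i$, $v_i^t$ and $h_i$ in $O(mH)$ operations.

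### 5.3 The greedy algorithm

Let $\rho=\lceil(\ln m)/\epsilon\rceil$ and $\alpha=1/(8\rho)$. Agent $i$ fixes at most $m$ paths that together cover every edge it can use. Let $o_i$ be the average of their vectors, and let $\hat a_p=(1-\zeta)a_p$.

The agent's flow has the form $f_i=x_i+\zeta o_i$ with $x_i\in(1-\zeta)K_i$. If it does not have this form, the agent writes $o_i$. Otherwise it runs the following rule.

> **GREEDY**
> 1. Set $\pi_e=\ell_e^{\rho-1}$ and $C_i=\langle\pi,x_i\rangle$. The *margin* of $p$ is $\phi_p=1-\langle\pi,\hat a_p\rangle/C_i$.
> 2. Start from $u=0$. Take the paths with $\phi_p\ge\epsilon$ in order of decreasing margin. Give each the largest $u_p$ allowed by
> $$\sum_p u_p/\phi_p\le\alpha,\qquad \sum_pu_p\hat a_p/\phi_p\le\alpha f_i .$$
> 3. Add $\sum_pu_p(\hat a_p-x_i)$ to $x_i$.

Each path that receives flow makes a new constraint tight. Hence a round needs $O(m)$ shortest-path computations.

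## 6 The reasons for the parameters chosen

**Range of loads and prices.** Set
$$R=k^2m^4/\epsilon,\qquad L=\lceil2\ln(100m/\epsilon)\rceil .$$
Every flow in $K$ is within a factor $R$ of optimal. Prices stay in $[1,e^L]$ until a trial fails.

**Speed of the agents.** Set
$$\beta=\frac1{100L},\qquad z_0=\frac{\beta}{\mathrm PR},\qquad Q=\ln(e/z_0).$$
The initial weight $z_0$ makes all paths together negligible. The speed $\beta$ is low enough that a growing overload drives a price through its whole range before the overload becomes harmful.

**Speed of the prices.** Set
$$\eta=\frac{\beta}{4Q},\qquad T_g=\Big\lceil\frac{16L}{\eta g}\Big\rceil .$$
With this $\eta$, the agents' regret uses up only half of what the peaks earn. This is the only source of the factor $\log \mathrm P$ in the running time.

**Probes and time-out.** Set
$$\zeta=\frac\epsilon{2R},\qquad\delta=\frac{\epsilon\zeta}{100},\qquad N_0=3\Big(\lceil20\ln R+1\rceil\,T_{1/2}+51\sum_{g=1/4,1/8,\dots,\epsilon}T_g\Big).$$
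Then $N_0=O(QL^2(\log R+1/\epsilon))$, which is the bound in Theorem 3.1.

## Summary, conclusions and open problems

For arbitrary private path sets and synchronous rounds, the convergence time is $\log \mathrm P/\epsilon$ up to poly-logarithmic factors. Memory, randomization and broadcasts of $m^3$ bits do not change this answer.

Our proofs do not treat drifting clocks, and our lower bound says nothing about the case in which all paths are allowed. We also do not know the best power of $1/\epsilon$ for rules that store nothing in the digits of a flow. In the setting above, it lies between 1 and 3.

# Appendix: Proofs

## A Basic properties

**Lemma A.1.** We have $\sigma_i\le m\,\mathrm{OPT}$ and $\lambda^*\le(1+\epsilon)\mathrm{OPT}$. Every remaining path satisfies $a_p(e)\le R\,\mathrm{OPT}/k$ for all $e$.

*Proof.* Let $f^*$ be optimal. Every path of commodity $i$ has $\sum_ea_p(e)\ge\sigma_i$, while $\sum_ef_i^*(e)\le m\,\mathrm{OPT}$. This gives the first claim.

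By the same count, the fraction $\phi$ of $f_i^*$ on discarded paths satisfies $\phi\,km^2\sigma_i/\epsilon\le m\,\mathrm{OPT}$. Moving this fraction to the path that defines $\sigma_i$ adds at most $\phi m\sigma_i\le\epsilon\,\mathrm{OPT}/k$ to any load. This gives the second claim.

Finally, a remaining path has $a_p(e)\le m\cdot km^2\sigma_i/\epsilon\le R\,\mathrm{OPT}/k$. ∎

**Lemma A.2.** If $K_i$ is not a single point, there is a decoding map under which, for every finite string, the points encoding that string are dense in $K_i$.

*Proof.* Fix an edge $e$ on which $K_i$ is not constant. If $f_i(e)$ is a dyadic rational, read its binary digits backwards from the last 1, as a self-delimiting code. Anything else is malformed. The dyadic rationals with a given ending are dense in the reals. By convexity, the $e$-coordinates of any neighborhood in $K_i$ contain an interval. ∎

An agent whose $K_i$ is a single point needs no record, since every procedure makes it write that point.

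In a trial we always have $1\le y\le w$. Hence $u_p\le e^\beta z_p$ and $\sum_pu_p\le e^\beta<2$. It follows that all markers, probes and new bases lie in $K$, whatever the readings are.

By Lemma A.1, the written and intended loads differ by at most $\delta\,\mathrm{OPT}$. So the reading of an intended flow $x$ is within $3\delta|x|$ of $\ell(x)$.

**Lemma A.3.** Suppose all agents run MEASURE together within a trial.

1. The marker and the probe have maximum load at most $(1+\epsilon)|b|$.
2. In units of $\Lambda$, we have $1-3\delta\le|b|\le2$ and $\|r-\ell(b+v)\|_\infty\le\epsilon/8$.
3. If the readings of $b$ and of the marker are close, then $(1-2\epsilon)|b|\le\lambda^*$.

*Proof.* (1) The added load is at most $2\zeta R\,\mathrm{OPT}\le\epsilon|b|$. In particular, the readings of the marker and the probe have error at most $4\delta|b|$.

(2) We have $|\Lambda-|b||\le3\delta|b|$. The error of $r$ is at most $7\delta|b|/\zeta=0.07\epsilon|b|\le\epsilon\Lambda/8$.

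(3) Closeness and the two reading errors give $\zeta\|\ell(h)-\ell(b)\|_\infty\le13\delta|b|$. Normalize $\pi$ to sum to 1. Its entropy is at most $\ln m$, which gives $\langle\pi,\tilde\ell\rangle\ge(1-\epsilon)\|\tilde\ell\|_\infty$. Since $h$ minimizes $\langle\pi,\ell(\cdot)\rangle$ over $K$,
$$\lambda^*\ge\langle\pi,\ell(h)\rangle\ge\big((1-\epsilon)(1-3\delta)-3\delta-0.13\epsilon\big)|b|\ge(1-2\epsilon)|b|.\qquad∎$$

## B Dynamics of a trial

Fix a trial that all agents run together, with $\epsilon\le g\le1/2$. We work in units of $\Lambda$. Write $\tau^t,\nu^t,z^t,u^t,r^t$ for the values used in step $t$, and $y^t,w^t$ for the values after it. Define
$$s_e^t=\eta(r_e^t-1+g/2),\qquad G^t=\sum_{i,p}u_p^ta_p,\qquad W^t=\sum_ew_e^t,\qquad\Gamma=\frac1{4\eta}\ge100 .$$
We have $\ell(b+v^t)=G^t+\sum_i(1-\sum_pu^t_p)b_i$, where each coefficient $1-\sum_pu_p^t$ lies in $[1-e^\beta,1]$. So Lemma A.3(2) gives
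$$|s_e^t/\eta-G_e^t|\le2.\tag{1}$$
In particular $s^t_e\ge-2\eta$.

### B.1 What the peaks earn

**Lemma B.1.** Fix an edge and omit its index. Let $\psi^t=y^t\ln(y^t/y^{t-1})-y^t+y^{t-1}$. Then $\ln(y^t/y^{t-1})$ lies between $0$ and $s^t$, and
$$s^t\le\ln(y^tw^t)-\ln(y^{t-1}w^{t-1}),\tag{2}$$
$$y^ts^t\ge(y^t-y^{t-1})+(w^t-w^{t-1})+\psi^t-2\eta.\tag{3}$$

*Proof.* In every case $y^t$ lies between $y^{t-1}$ and $\hat y$, which is the first claim.

Suppose $\hat y\ge1$. Then $y^tw^t=\hat yw^{t-1}$, so (2) is an equality. Multiply it by $y^t$. If the peak moved, then $y^t=w^t$, and $w^t\ln(w^t/w^{t-1})\ge w^t-w^{t-1}$. This gives (3).

Suppose $\hat y<1$. Then $y^t=1\le y^{t-1}$ and the peak is unchanged, so (2) holds. The right side of (3) is at most $-2\eta\le s^t$. ∎

### B.2 Overloads cannot build up

Call step $t$ *calm* if $G_e^t+1\le\Gamma$ for all $e$. By (1) and Lemma B.1, a calm step satisfies
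$$e^{-2\eta}y^{t-1}\le y^t\le2y^{t-1}.\tag{4}$$
For a path $p$ of agent $i$ and a step $t$, put
$$A=\frac{\langle y^{t-1},a_p\rangle}{\tau_i^t},\qquad\hat\gamma=\frac{\langle y^{t-1},b_i-a_p\rangle}{\tau_i^t},\qquad\gamma=\frac{\langle y^t,b_i-a_p\rangle}{\tau_i^t}.$$
Thus $u_p^t=z_p^te^{\hat\gamma}$. Since $\langle y^{t-1},b_i\rangle\le\beta\tau_i^t$, inequality (4) implies
$$\max(\gamma,\hat\gamma)\le2\beta-A/2,\qquad\gamma-\hat\gamma\le\beta+2\eta A.\tag{5}$$

**Lemma B.2.** Every executed step $t$ is calm and satisfies $\sum_{i,p}z_p^ta_p(e)\le2\Gamma-2$ for all $e$.

*Proof.* By Lemma A.1 and $\mathrm{OPT}\le2$, we have $z_0\sum_{i,p}a_p(e)\le2\beta$. So both claims hold for $t=1$, with $G^1_e\le1$.

Suppose step $t$ is calm and step $t+1$ is executed. Since $\tau_i$ does not decrease and $\nu_i\ge0$,
$$z_p^{t+1}\le\max(z_0,\;z_p^te^\gamma).$$
If the second term is the larger, then $\gamma>\ln z_0$, because $z_p^t\le1$. In that case (5) gives $A\le2Q$, and hence $\gamma-\hat\gamma\le2\beta$. In either case $z_p^{t+1}\le z_0+e^{2\beta}u_p^t$. Therefore
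$$\sum_{i,p}z_p^{t+1}a_p(e)\le2\beta+e^{2\beta}G_e^t\le2\Gamma-2 .$$
Using $u^{t+1}\le e^\beta z^{t+1}$, we also get
$$G_e^{t+1}+1\le e^{3\beta}(G_e^t+1).\tag{6}$$

Now suppose $t$ is the first step that is not calm, and let $G_e^t+1>\Gamma$. By (6), the quantity $G_e+1$ grows by a factor of at most $e^{3/4}$ in $25L$ steps. It starts at most at 2, so $t>25L+1$.

In each of the $25L$ steps before $t$ we thus have $G_e+1>0.47\Gamma$. By (1), each of them has $s_e>\eta(0.47\Gamma-3)>1/12$. By (2), $\ln(y_ew_e)$ grew by more than $2L$ over these steps. But the trial had not failed, so this quantity stayed in $[0,2L]$. This is a contradiction. ∎

### B.3 The regret of the agents

**Lemma B.3.** For every executed step $t$ and every $x\in K$,
$$\eta\sum_{j\le t}\langle y^j,\ell(b+v^j)-\ell(x)\rangle\le\frac{W^t}2+\sum_{j\le t}\sum_e\psi_e^j .$$

*Proof.* Fix an agent and omit its index. Let $U^j=\tau^j\sum_pz_p^j$, so that $U^1\le\tau^1$. Define $\tau^{t+1},\nu^{t+1},z^{t+1}$ by line 1 of TRIAL, even if step $t$ is the last. We follow the change from $U^j$ to $U^{j+1}$ in three parts.

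*The scores change.* Taylor's formula at $\hat\gamma$, together with $e^{\hat\gamma}(1-\hat\gamma)\le1$, gives
$$e^\gamma-1\le\gamma e^{\hat\gamma}+\tfrac12e^{\max(\gamma,\hat\gamma)}(\gamma-\hat\gamma)^2.$$
Let $q_e^j=(y_e^j-y_e^{j-1})^2/y_e^{j-1}$. By Cauchy–Schwarz,
$$\tau^j(\gamma-\hat\gamma)^2\le(A+\beta)\langle q^j,b+a_p\rangle .$$
By (5), $e^{\max(\gamma,\hat\gamma)}(A+\beta)\le e^{2\beta}(2/e+\beta)\le1$. Multiply the Taylor bound by $\tau^jz_p^j$ and sum over $p$. This shows that $U$ increases by at most $-\langle y^j,v^j\rangle+E^j$, where
$$E^j=\tfrac12\sum_pz_p^j\langle q^j,b+a_p\rangle .$$

*The scale $\tau$ grows.* The derivative of $\tau z_0\sum_pe^{\Theta_p/\tau}$ with respect to $\tau$ is
$$z_0\sum_pe^{\Theta_p/\tau}(1-\Theta_p/\tau)\le z_0\mathrm P\le1 .$$
So $U$ increases by at most $\tau^{j+1}-\tau^j$.

*The amount $\nu$ is subtracted.* If $\nu>0$, the total weight falls from $e^{\nu/\tau}$ to 1. So $U$ falls by at least $\nu$.

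Sum these changes and use $U^{t+1}\ge0$:
$$\sum_{j\le t}\langle y^j,v^j\rangle+\sum_{j\le t}\nu^{j+1}\le\tau^{t+1}+\sum_{j\le t}E^j .$$
For each path, the inequality $z_p^{t+1}\le1$ says that
$$\sum_{j\le t}\langle y^j,b-a_p\rangle-\sum_{j\le t}\nu^{j+1}\le(Q-1)\tau^{t+1}.$$
Add the two inequalities, average over the paths of $x_i$, and sum over the agents. The left side of the lemma is then at most
$$\eta Q\sum_i\tau_i^{t+1}+\eta\sum_{j\le t}\sum_iE_i^j .$$
The first term equals $\frac14\langle w^t,\ell(b)\rangle\le W^t/2$. For the second term, Lemma B.2 and $|b|\le2$ give
$$\eta\sum_iE_i^j\le\eta\Gamma\sum_eq_e^j=\tfrac14\sum_eq_e^j .$$
Finally, Taylor's formula and (4) give
$$\psi_e^j\ge\frac{(y_e^j-y_e^{j-1})^2}{2\max(y_e^j,y_e^{j-1})}\ge \frac{q_e^j}4 .\qquad∎$$

### B.4 The outcome of a trial

**Theorem B.4.** If $\lambda^*\le(1-g)\Lambda$, the trial does not fail. If the trial succeeds, its new base $b'$ satisfies $|b'|\le(1-g/10)|b|$.

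*Proof.* In units of $\Lambda$, let $x\in K$ have $|x|\le1-g$. By Lemma A.3(2), $s^j\le\eta(\ell(b+v^j)-\ell(x))$ in every coordinate. Sum (3) over edges and steps, use $y^t\ge y^0$, and apply Lemma B.3:
$$W^t-m+\sum_{j,e}\psi_e^j-2\eta mt\;\le\;\sum_{j\le t}\langle y^j,s^j\rangle\;\le\;\frac{W^t}2+\sum_{j,e}\psi_e^j .$$
Hence $W^t\le2m+4\eta mT_g\le70mL/\epsilon\le e^L$. So the trial does not fail.

Now suppose the trial succeeds. By (2), $\sum_ts_e^t\le2L$ for every edge. The average of $r_e^t$ is therefore at most $1-g/2+g/8$, and the average of $\ell_e(b+v^t)$ is at most $1-g/4$. Thus
$$|b'|\le\tfrac12(|b|+1-g/4)\le(1-g/10)|b|,$$
where the last step uses $|b|\ge1-3\delta\ge1-g/20$. ∎

## C Final running time bounds

**Lemma C.1.** Suppose all agents begin an epoch together. Then $|b|$ never increases during the epoch. Unless a restart interrupts it, the epoch finishes within $N_0$ readings, with $(1-2\epsilon)|b|\le\lambda^*$.

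*Proof.* By Theorem B.4, a success multiplies $|b|$ by at most $e^{-g/10}$. Initially $|b|\le R\,\mathrm{OPT}$, so at most $20\ln R$ trials succeed with $g=1/2$.

A failure with parameter $g$ implies $\lambda^*>(1-g)(1-3\delta)|b|$. So when a value $g\le1/4$ is first used, we have $|b|\le e^{5g}\lambda^*$, and at most 50 trials with this value succeed. Each step takes three readings, which gives the bound $N_0$. The failure with $g=\epsilon$ gives the last claim. ∎

**Lemma C.2.** From round 4 on, all agents restart in the same rounds, and every $N_0+O(1)$ consecutive rounds contain a restart.

*Proof.* From round 4 on, the three remembered readings are true ones. So all agents apply the same test.

If there is no restart, each running agent's list grows in every round. Hence all agents halt within $N_0+1$ rounds. When all are halted at a flow $f$, consecutive readings differ by at most $4\delta|f|$, and so they are close. A restart follows within three more rounds. ∎

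**Proof of Theorem 3.1.** Consider consecutive restarts in rounds $t_1>t_0\ge4$. Let $f^0$ and $f^1$ be the flows read in these two rounds.

Between the restarts, the agents write bases, markers and probes of a common epoch. They are then halted for at most three rounds. So, by Lemmas A.3(1) and C.1, every flow written once $b$ has become the base has maximum load at most
$$(1+\epsilon)|b|+4\delta\,\mathrm{OPT}.\tag{7}$$
The first base is near $f^0$. Thus all flows between the two restarts have maximum load at most $(1+2\epsilon)|f^0|$.

We claim that some base of this epoch satisfies $(1-2\epsilon)|b|\le\lambda^*$. If the epoch finished before round $t_1$, this is Lemma C.1. Otherwise, a base and its marker are read in rounds $t_0+3j$ and $t_0+3j+1$, for $j=0,1,\dots$. One of these pairs is among the three close pairs that caused the restart in round $t_1$. Lemma A.3(3) then proves the claim.

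By (7), $|f^1|\le\frac{1+2\epsilon}{1-2\epsilon}\lambda^*$. This argument applies to every pair of consecutive restarts after round 3. So from the second such restart on, every flow has maximum load at most
$$\frac{(1+2\epsilon)^2(1+\epsilon)}{1-2\epsilon}\,\mathrm{OPT}\le(1+8\epsilon)\mathrm{OPT}.$$
By Lemma C.2, that restart occurs within $2N_0+O(1)$ rounds. ∎

## D The lower bound

Apart from the notation of Sec. 2, the symbols in this appendix are local to it.

### D.1 The instances

Let $C$ be a large absolute constant. Set
$$J=\Big\lfloor\frac1{7\epsilon}\Big\rfloor,\quad N=JD,\quad B=\Big\lceil C\log_2\frac D\epsilon\Big\rceil,\quad M=2^B,\quad\kappa=\Big\lceil\frac{2BD}\epsilon\Big\rceil .$$
Let $q$ be a prime in $[B/\epsilon,2B/\epsilon]$. A *pointer* is a string $v\in\{0,1\}^B$. Let $W(v)\subset\mathbb F_q^2$ be the graph of the polynomial whose coefficients are the bits of $v$. Then $|W(v)|=q$, and two different graphs share fewer than $B\le\epsilon q$ points.

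**The network.** There are $J$ groups of $\kappa$ agents, all with unit demand. The agents of each group are numbered by $\mathbb Z_\kappa$. Group $h$ owns the *steps* $n=(h-1)D+1,\dots,hD$. There are two kinds of vertex-disjoint *resource edges*:

- Edges $(n,j,b,r)$ of capacity 1, for $n\in[N]$, $j\in[B]$, $b\in\{0,1\}$ and $r\in\mathbb Z_\kappa$.
- For each $h<J$, a *checkpoint* $h$, consisting of $q^2$ edges of capacity $\kappa$ indexed by $\mathbb F_q^2$.

Order the resource edges by step, placing checkpoint $h$ after step $hD$. Join the head of each resource edge to the tail of every later one. Join each source to all tails, and all heads to each sink. These connecting edges have capacity $k=J\kappa$, so their load never exceeds 1. A path is now specified by its set of resource edges.

**The path sets.** Let $\Omega=\mathbb Z_\kappa^{[B]\times\{0,1\}}$. Each agent $i$ holds a table with an entry $X_i[n,v]\in\Omega$ for every $n\in[N]$ and every pointer $v$. Rows outside its group's steps are extra information and do not affect its paths.

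An agent of group $h$ has one path for each sequence of pointers $v_{(h-1)D+1},\dots,v_{hD+1}$. In group 1 we require $v_1=0$. The path uses the following edges:

- If $h>1$, the edges of checkpoint $h-1$ *outside* $W(v_{(h-1)D+1})$.
- For each step $n$ of the group and each $j$, the edge $(n,j,b,X_i[n,v_n]_{j,b})$, where $b$ is bit $j$ of $v_{n+1}$.
- If $h<J$, the edges of checkpoint $h$ *inside* $W(v_{hD+1})$.

Thus $m,k=(D/\epsilon)^{\Theta(1)}$, $B=\Theta(\log m)$ and $\log \mathrm P=\Theta(BD)$. Also $H=\Theta(BD+q^2)$, which is $\Theta(BD)$ when $D\ge\epsilon^{-3}$.

**The distribution.** Let $u_1=0$. Draw the *secrets* $Z_n=(u_{n+1},\rho_n)\in\{0,1\}^B\times\Omega$, for $n\in[N]$, independently and uniformly. For an agent $i$ with number $\bar i$ in its group, define $Y_{n,i}\in\Omega$ by
$$(Y_{n,i})_{j,b}=\begin{cases}(\rho_n)_{j,b}+\bar i&\text{if $b$ is bit $j$ of $u_{n+1}$},\\(\rho_n)_{j,b}&\text{otherwise.}\end{cases}$$
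Set $X_i[n,u_n]=Y_{n,i}$. All other entries are independent and uniform. For any single agent $i$, the variables $Y_{n,i}$ and $u_{n+1}$, over all $n\in[N]$, are independent and uniform.

### D.2 Good flows follow the pointers

Call a path *true* if $v_n=u_n$ throughout its sequence.

**Lemma D.1.** We have $\mathrm{OPT}\le1$. In any path decomposition of a flow with $|f|\le1+\epsilon$, some agent of group $J$ sends more than half of its demand on its true path.

*Proof.* The true paths use distinct unit edges. At each checkpoint, the true paths of the two adjacent groups use complementary sets. So $\mathrm{OPT}\le1$.

Let $\phi_h$ be the fraction of group $h$'s demand that is not on true paths. Consider a path that starts with the correct pointer and first errs at $v_{n+1}$, in bit $j$. It uses the edge $(n,j,b,(\rho_n)_{j,b})$, where $b$ is the wrong value of that bit. This edge is the same for all agents of the group. There are $BD$ such edges, so these paths carry at most $2BD\le\epsilon\kappa$ units. In particular $\phi_1\le\epsilon$.

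Let $\omega$ be the fraction of group $h+1$'s demand on paths that start with a wrong pointer. Each such path uses at least $(1-\epsilon)q$ edges of $W(u_{hD+1})$ in checkpoint $h$. Averaging the load over these $q$ edges gives
$$(1-\phi_h)+(1-\epsilon)\omega\le1+\epsilon .$$
So $\omega\le\phi_h+2\epsilon$, and $\phi_{h+1}\le\phi_h+3\epsilon$. It follows that $\phi_J\le3\epsilon J<1/2$. ∎

### D.3 Each round reveals one pointer

Let $s=m^3$. Note that $|\Omega|\le2^s$.

**Lemma D.2.** Suppose each agent broadcasts $s$ bits per round and announces one pointer in round $N-1$. The probability that some agent announces $u_{N+1}$ is at most $1/10$.

*Proof.* By averaging over the random coins, we may assume that the protocol is deterministic. Let $\Pi_{<t}$ be the transcript before round $t$. Let $S_i(t,n)$ be the set of tables that would produce agent $i$'s messages in $\Pi_{<t}$ and satisfy $X[n',u_{n'}]=Y_{n',i}$ for all $n'\le n$.

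Given the secrets and $\Pi_{<t}$, the tables are independent and uniform on the sets $S_i(t,N)$. So the *real process* can be generated as follows. First draw the secrets. Then, in round $t$, compute each agent's message from a fresh uniform table in $S_i(t,N)$.

Define the *ideal process* in the same way, but with $S_i(t,t)$ in place of $S_i(t,N)$. If this set is empty, the agent sends a fixed message. In the ideal process, the first $t$ rounds use only $Z_1,\dots,Z_t$. So $u_{N+1}$ is independent of the first $N-1$ rounds, and it is announced with probability at most $k/M$. It remains to compare the two processes.

Call $S_i(t,t)$ *dense* if it contains at least a $2^{-3st}$ fraction of all tables. This holds for $t=1$. Fix an agent $i$ and a round $t<N$. In the ideal process, condition on $Z_{<t}$, $\Pi_{<t}$ and $Y_{t,i}$. This fixes the set $S=S_i(t,t)$ and the function $\mu$ that maps a table to the agent's next message. Suppose that $S$ is dense.

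The variable $F=(u_n,Y_{n,i})_{t<n\le N}$ is still uniform. We compare two laws for the pair $(F,\mu(X))$. In both, $X$ is uniform on $S$, and the positions $(u_n)_{t<n\le N}$ are uniform and independent of $X$.

- In Law I, the values $Y_{n,i}$ are independent and uniform. This is the law in the ideal process.
- In Law II, $Y_{n,i}=X[n,u_n]$. Given $F$, the message then has its distribution in the real process.

Given $\mu(X)$, the entropy of $X$ falls short of its maximum by at most $3st+s\le4sN$ bits on average. For any choice of positions, the $M$ shifted tuples $(u_n\oplus v)_n$, for $v\in\{0,1\}^B$, address disjoint sets of entries. By subadditivity of entropy, the entries at uniformly random positions therefore fall short by at most $4sN/M$ bits on average.

This shortfall is exactly the relative entropy of Law II with respect to Law I. By Pinsker's inequality, their total variation distance is at most
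$$\theta=\sqrt{2sN/M}.$$

We draw two conclusions. First, averaged over uniform $F$, the real and ideal distributions of the agent's message are at distance at most $2\theta$.

Second, $S_i(t+1,t+1)$ is a cell in the partition of $S$ by the pair $(\mu(X),X[t+1,u_{t+1}])$. There are at most $2^{2s}$ cells. Under Law II, the chosen cell contains less than a $2^{-3s}$ fraction of $S$ with probability at most $2^{-s}$. So in the ideal process it fails to be dense with probability at most $2^{-s}+\theta$.

Couple the two processes round by round, with the same secrets. Sum the two error bounds, both taken under the ideal process, over all agents and rounds. The transcripts differ with probability at most $kN(3\theta+2^{-s})$. Hence the real probability of announcing $u_{N+1}$ is at most
$$k/M+kN(3\theta+2^{-s}).$$
The numbers $k,N,s$ are bounded by a fixed polynomial in $BD/\epsilon$, while $M\ge(D/\epsilon)^C$. For $C$ large enough, the bound is at most $1/10$. ∎

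**Proof of Theorem 3.2.** After $N-2$ rounds, let each agent of group $J$ decompose its flow into paths and announce the last pointer of its heaviest path. If the flow is $(1+\epsilon)$-approximate, then by Lemma D.1 some agent announces $u_{N+1}$. By Lemma D.2, this has probability at most $1/10$.

It remains to simulate a billboard. Every flow has $|f|\ge1/2$, since $\kappa$ units cross the $2\kappa$ unit edges with a given pair $(n,j)$. Also $f_i(e)\in[0,1]$. Let each agent broadcast $f_i$ rounded to multiples of $2^{-m}/(2k)$, which takes at most $m^3$ bits. The sum of these vectors is a legal reading for every $\delta\ge2^{-m}$. ∎

## E The greedy algorithm

After one round, all flows have the form required in Sec. 5.3. We ignore edges that no agent can use, so all loads are positive. Let $\Phi=\sum_e\ell_e^\rho$ and $\theta_i=\sum_pu_p\le\alpha$. We write $\Delta$ for the change during one round.

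**Lemma E.1.** The potential $\Phi$ never increases. Moreover,
$$\sum_i\theta_iC_i\le\frac{2|\Delta\Phi|}{\rho\epsilon},\qquad\sum_i|\Delta C_i|\le\frac{8|\Delta\Phi|}\epsilon .$$

*Proof.* Let
$$\mathcal G=\sum_{i,p}u_p\phi_pC_i=-\langle\pi,\Delta\ell\rangle,\qquad\omega=\sum_{i,p}u_p(\hat a_p+x_i).$$
Then $\sum_i|\Delta x_i(e)|\le\omega_e$. Since $\phi_p\le1$, the constraints of GREEDY give $|\Delta\ell_e|\le\alpha\ell_e$. By Cauchy–Schwarz, they also give
$$\omega_e^2\le2\alpha\ell_e\sum_{i,p}u_p\phi_p\big(\hat a_p(e)+x_i(e)\big).$$
Every path that receives flow has $\langle\pi,\hat a_p\rangle\le C_i$. Hence $\sum_e\pi_e\omega_e^2/\ell_e\le4\alpha\mathcal G$. As $(1+\alpha)^\rho\le2$, Taylor's formula yields
$$\Delta\Phi\le-\rho\mathcal G+4\alpha\rho^2\mathcal G=-\rho\mathcal G/2 .$$
All margins used are at least $\epsilon$, so $\sum_i\theta_iC_i\le\mathcal G/\epsilon$. This proves the first inequality.

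For the second, note that $|\Delta\pi_e|\le2(\rho-1)\pi_e\omega_e/\ell_e$, and that the new price is at most $2\pi_e$. Therefore
$$\sum_i|\Delta C_i|\le2\rho\langle\pi,\omega\rangle\le4\rho\sum_i\theta_iC_i .\qquad∎$$

For a path $p$ of agent $i$, define
$$\Psi_p=\sum_{e\in p}\ln\frac{f_i(e)}{\zeta o_i(e)},$$
where the sum is over distinct edges. On these edges, $f_i(e)\le md_i/c(e)$ and $o_i(e)\ge d_i/(mc(e))$. So $0\le\Psi_p\le H\lambda$, where $\lambda=\ln(m^2/\zeta)$.

**Lemma E.2.** In every round, $\frac\alpha2(\phi_p-\epsilon)\le\Delta\Psi_p+3H\theta_i$.

*Proof.* Each $f_i(e)$ keeps at least a $1-\theta_i$ fraction of its value, so $\Delta\Psi_p\ge-2H\theta_i$. This settles the case $\phi_p<\epsilon$.

Otherwise, consider the moment just after GREEDY handles $p$. All paths used so far have margin at least $\phi_p$. Either the first constraint is tight, or the constraint of some edge $e\in p$ is tight.

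In the first case $\theta_i\ge\alpha\phi_p$, which suffices. In the second case, $e$ receives at least $\alpha\phi_pf_i(e)$ of new flow. Then $\Delta\Psi_p\ge\ln(1+\alpha\phi_p)-2H\theta_i$, which also suffices. ∎

**Proof of Theorem 3.3.** Let $\bar f\in K$ attain $\lambda^*$. Put $f^*=(1-\zeta)\bar f+\zeta o$ and $\Phi^*=\Phi(f^*)$. By Lemma A.1, $|f^*|\le(1+2\epsilon)\mathrm{OPT}$.

Multiply Lemma E.2 by $C_i$, average over the paths of $\bar f_i$, and sum over the agents. By Hölder's inequality, the left side is at least
$$\frac\alpha2\Big((1-\epsilon)\Phi-\langle\pi,\ell(f^*)\rangle\Big)\ge\frac\alpha2\,\Phi\Big(1-\epsilon-(\Phi^*/\Phi)^{1/\rho}\Big).\tag{8}$$

Now sum over an interval of rounds that begins with potential $\Phi_0$ and costs $C_i^0$. Summation by parts gives
$$\sum_tC_i^t\,\Delta\Psi_p^t\le H\lambda\Big(C_i^0+\sum_t|\Delta C_i^t|\Big).$$
Since $\sum_iC_i^0\le\Phi_0$, Lemma E.1 shows that the right sides total $O(H\lambda\Phi_0/\epsilon)$.

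Apply this to the interval in which $2^j\Phi^*\le\Phi<2^{j+1}\Phi^*$, for an integer $j\ge4\epsilon\rho$. In this interval the last bracket in (8) is at least $\frac14\min(1,j/\rho)$. So the interval has $O(H\lambda\rho(1+\rho/j)/\epsilon)$ rounds. By Lemma A.1, only values $j=O(\rho\log R)$ occur. The total number of these rounds is
$$O\Big(\frac{H\lambda\rho^2\log R}{\epsilon}\Big)=O\big(H\epsilon^{-3}\log^2m\,\log^2(mk/\epsilon)\big).$$

After these rounds, $\Phi<2^{4\epsilon\rho+1}\Phi^*$ holds permanently, because $\Phi$ never increases. Therefore
$$|f|\le\Phi^{1/\rho}\le2^{4\epsilon}(2m)^{1/\rho}|f^*|=(1+O(\epsilon))\,\mathrm{OPT}.\qquad∎$$
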